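\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem*{example*}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\DeclareMathOperator{\fav}{top}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}

\title{Revealed Preferences under an Unknown\\ Group Strategy-Proof Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent I study what one reallocation of indivisible objects reveals about demand when there are no
prices, and preferences, priorities, and the mechanism are unobserved. There are many agents and a
fixed number of object types. Within each observable agent type, rankings are independent draws from
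an unknown full-support distribution that does not depend on the endowment. The mechanism is group
strategy-proof. Apart from a vanishing share of agents, its outcome is individually rational and
leaves no mutually beneficial swap. I characterize the limiting tables of trades by a nonnegative
triangular factorization. When the trade matrices are nonsingular, Gaussian elimination recovers the
distribution of budget sets and the demand on each, up to an ordering of the objects by scarcity. One
observed trait that is informative about tastes and unused by the mechanism identifies the ordering
as well.
\end{abstract}

\section{Introduction}

This paper asks how much can be learned about preferences from a single exchange of indivisible
objects without money. The setting is the housing market of \citet{SS74}, with many copies of each
object. As in \citet{Tai22}, the analyst sees agents' characteristics, what they started with, and
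what they ended with. She does not see their rankings or the process that reallocated the objects.

\citeauthor{Tai22} shows that the core is falsifiable from such data if agents of the same observable
type have the same preferences. He also points out two limits of the approach. Enough heterogeneity
within types rationalizes anything. And learning more will require something further, such as
structure on the allocation process. Behind both limits is a missing budget set. An agent who keeps
her house may love it, or she may have had nowhere to go.

I show that the missing budget sets can be recovered. Within a type, I let rankings be independent
draws from any full-support distribution that does not depend on the endowment. The leading example
is housing that is first assigned by lottery and later exchanged. Of the mechanism I assume only group
strategy-proofness. Of its outcome I assume individual rationality and the absence of mutually
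beneficial swaps, and I allow a vanishing share of exceptions. The number of object types is fixed
and the number of agents $n$ is large.

There are three main findings. First, every group strategy-proof mechanism acts in the aggregate as
if it handed out menus independently of preferences, up to an error of order $\sqrt n$ agents
(Theorem \ref{thm:menus}). This is a statement about the realized market. It needs no symmetry,
continuity, or convergence of the mechanism, and it is false under strategy-proofness alone.

Second, a limiting table of trades is consistent with the model exactly when it has a certain
nonnegative triangular factorization (Theorem \ref{thm:rat}). The lower triangular factor is the
distribution of budget sets. The upper triangular factor is demand.

Third, the factors are identified (Theorem \ref{thm:id}). If the trade matrices are nonsingular, each
ordering of the objects by scarcity admits at most one factorization, and Gaussian elimination
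computes it. Suppose the analyst also sees a trait that the mechanism does not use. A binary trait is
enough, and its relation to tastes may be unknown. Under a generic condition on that relation, the
ordering is identified too. One cross-section then reveals which objects were scarce, how access to
them was distributed, and what agents would have chosen had everything been available. If there are
no exceptions to stability and the trade matrices stay away from singularity, elimination estimates
demand at rate $n^{-1/2}$, uniformly over mechanisms (Theorem \ref{thm:est}). I also characterize the
tables generated by top trading cycles with a fixed priority order (Theorem \ref{thm:ttc}).

The paper belongs to the revealed preference theory of matching. \citet{ELSY13} treat two-sided
stability, \citet{Tai22} treats the core of a housing market, and \citet{Salman25} treats efficiency
with individual rationality. All three assume common preferences within types. Econometric work on
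matching allows heterogeneity but uses richer data. \citet{AS18} observe reports to a known
mechanism, and \citet{FGH19} compute budget sets from priorities and cutoffs. \citet{HSS24} and
\citet{AS22} allow latent budget sets, and use excluded shifters of both tastes and access. They
identify the whole distribution of utilities, whereas I identify demand on the budget sets that occur
and use only a finite table. Latent choice sets go back to \citet{Manski77} and in general lead to
partial identification \citep{BCMT21}. Uniqueness of triangular factorizations has been used to
identify measurement error models \citep{HS17}.

I also draw on the theory of large assignment markets. That incentives and efficiency produce nested
budget sets is the idea behind the characterizations of \citet{AshlagiShi16} in a continuum and
\citet{LP16} for regular sequences of mechanisms; see also \citet{CK10}. \citet{Pycia19} shows that
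standard efficient mechanisms have nearly the same anonymous statistics, and \citet{LL21} derive the
budget sets of top trading cycles from trade balance equations. These papers go from preferences to
outcomes. The contributions here are the converse direction and a finite-market bound that covers
every group strategy-proof mechanism. The generality matters because, with identical houses, the usual
axioms no longer single out top trading cycles \citep{Klaus26}.

\section{Model}

I describe the market and the data first, and then the mechanism.

\subsection{Markets and data}

Fix finite sets of agent types $A$, object types $H$, and traits $S$, with $m=|H|\geq2$. I call an
object type simply an object. A market has $n$ agents. Agent $a$ has a type $i_a$ and an endowment
$e_a\in H$. The pair $c_a=(i_a,e_a)$ is her \textbf{cell}.

Agent $a$ also has a strict ranking $\succ_a$ of $H$ and a trait $s_a\in S$. Write
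$\theta_a=(\succ_a,s_a)\in\Theta$. The $\theta_a$ are independent, and $\theta_a$ has distribution
$\mu_{i_a}$. Throughout, $\mu=(\mu_i)_{i\in A}$ has full support:
\[
  \eta:=\min_{i,\theta}\mu_i(\theta)>0.
\]
The case $|S|=1$ is the model without traits.

For nonempty $B\subseteq H$, let $\fav_\theta(B)$ be the best object in $B$ under the ranking in
$\theta$. The \textbf{demand} of type $i$ on $B$ is
\[
  \rho_i(h,s\mid B)=\mu_i\{\theta=(\succ,s):\fav_\theta(B)=h\}.
\]

Agent $a$ receives an object $x_a$. The analyst observes $F^n_i(e,h,s)$, the share of the $n$ agents
who have type $i$, endowment $e$, allocation $h$, and trait $s$. In general, a \textbf{table} is a
probability distribution $F$ on $A\times H\times H\times S$ in which every cell has positive mass, and
$e$ and $h$ have the same marginal distribution.

A bar denotes summation over traits. Thus $\bar F_i(e,h)=\sum_sF_i(e,h,s)$ is the $m\times m$
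\textbf{trade matrix} of type $i$. A table is \textbf{nonsingular} if all its trade matrices are.
Norms and distances between arrays are Euclidean.

\subsection{Mechanisms}

A \textbf{mechanism} maps profiles of rankings to vectors $x\in H^n$. It may depend in any way on
agents' names, types, and endowments. It does not use their traits. It is \textbf{feasible} if it
always allocates exactly the endowed number of copies of each object.

A mechanism is \textbf{strategy-proof} if no agent can obtain a better object by misreporting. It is
\textbf{nonbossy} if an agent who changes her report without changing her own object changes nobody's
object. I call it \textbf{group strategy-proof} if it has both properties. This agrees with the usual
coalitional definition \citep{Papai00}. Examples are serial dictatorships and top trading cycles with
fixed tie-breaking \citep{ST26}. Agents report truthfully.

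\begin{defn}
A set of agents is \textbf{swap-stable} if none of them prefers her endowment to her allocation, and
no two of them strictly prefer each other's allocations. The \textbf{defect} $D$ of an outcome is the
least number of agents whose removal leaves a swap-stable set.
\end{defn}

These two requirements are individual rationality and the pair efficiency of \citet{Ekici24}. Any
individually rational, Pareto efficient allocation has $D=0$. So does any strict core allocation.

\begin{defn}\label{def:rat}
The distribution $\mu$ \textbf{rationalizes} a table $F$ if there is a sequence of markets drawn from
$\mu$, each with a feasible group strategy-proof mechanism, such that $F^n\to F$ and $D/n\to0$ in
probability as $n\to\infty$. A table is \textbf{rationalizable} if some $\mu$ rationalizes it.
\end{defn}

\subsection{Discussion}

The main restriction is that, given her type, an agent's endowment says nothing about her tastes.
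Common preferences within types imply this as well. It is doubtful if agents chose their endowments.
It holds by design if endowments and positions in the mechanism were drawn by lottery, a case treated
in Corollary \ref{cor:lottery}.

Types and traits play different roles. A type is a characteristic that may affect an agent's endowment
or her treatment, such as seniority. A trait affects neither, but may be correlated with her ranking
in an unknown way. The answer to a confidential survey question is an example.

The finite-market bounds below extend to lotteries over group strategy-proof mechanisms, by
conditioning on the lottery. They do not use feasibility, so they also allow vacant objects.

\section{Rationalizability}

I first show that menus can be treated as exogenous. I then use this to characterize rationalizable
tables.

\subsection{Menus}

The \textbf{menu} $M_a$ of agent $a$ is the set of objects she can obtain by varying her report, given
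the others' reports. Under strategy-proofness $x_a=\fav_{\theta_a}(M_a)$, and $M_a$ is independent of
$\theta_a$; this observation goes back to \citet{Hammond79}. It describes averages over many
realizations of the market. The analyst sees only one.

Let $N(c,\theta,h)$ be the realized number of agents with cell $c$, draw $\theta$, and allocation $h$.
For a cell $c=(i,e)$ and nonempty $B\subseteq H$, let $\nu_{c,B}$ be the distribution of
$(c,\theta,\fav_\theta(B))$ when $\theta\sim\mu_i$. With $n_c$ the number of agents in cell $c$, define
\[
  K=\Big\{\sum_{c,B}L(c,B)\,\nu_{c,B}\;:\;L\geq0,\ \sum_BL(c,B)=n_c\text{ for all }c\Big\}.
\]
These are the expected counts when menus are handed out before preferences are drawn.

\begin{example}\label{exa:bossy}
Take one cell, no traits, two objects in unlimited supply, and two equally likely rankings. Give an
agent $h_1$ if an odd number of the other agents rank $h_1$ first, and $h_2$ otherwise. This is a
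familiar hat-guessing trick. The mechanism is strategy-proof, since no report affects its sender. With
probability $1/2$, an odd number of agents rank $h_1$ first, and then everyone receives her worse
object. Every array in $K$ gives at least half of the agents their favorite. So with probability
$1/2$, the distance from $N$ to $K$ is of order $n$.
\end{example}

Nonbossiness rules out all such behavior.

\begin{thm}\label{thm:menus}
There is $\kappa>0$, depending only on $m$ and a lower bound on $\eta$, such that for every market,
every group strategy-proof mechanism, and every $\varepsilon>0$,
\[
  \Pr\big(\dist(N,K)>\varepsilon n\big)\leq2\exp(-\kappa\varepsilon^2n).
\]
\end{thm}
\begin{proof}
Appendix \ref{app:menus}.
\end{proof}

\begin{proof}[Proof sketch]
A single report may change many allocations, so a bounded differences inequality is not available.
Instead, consider any statistic of the market. Because draws are independent, its conditional mean
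given one agent's draw is almost constant for most agents. Because the mechanism is nonbossy, an agent
affects the others only through her choice from her menu. A M\"obius inversion shows that her effects
on different menus cannot cancel. Her choice therefore has almost no average effect on the statistic,
menu by menu. I apply this to a statistic built from the gap between $N$ and its projection on $K$.
\end{proof}

\subsection{Factorizations}

\begin{defn}
A \textbf{factorization} of a table $F$ consists of \textbf{budget sets}
$H=B_1\supsetneq\dots\supsetneq B_T\neq\emptyset$, masses $\ell_{it}(e)\geq0$, and probability
distributions $r_{it}$ on $H\times S$, such that
\begin{equation}\label{eq:fact}
  F_i(e,h,s)=\sum_{t=1}^T\ell_{it}(e)\,r_{it}(h,s)
\end{equation}
and the following hold.
\begin{enumerate}
\item[(F1)] $\ell_{it}(e)=0$ if $e\notin B_t$. For each $t$, some $\ell_{it}(e)$ is positive.
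\item[(F2)] $r_{it}(h,s)=0$ if $h\notin B_t$, and $0<r_{i1}(h,s)<\dots<r_{it}(h,s)$ if $h\in B_t$.
\item[(F3)] $\sum_hr_{it}(h,s)$ does not depend on $t$.
\end{enumerate}
\end{defn}

Here $\ell_{it}(e)$ is the mass of agents in cell $(i,e)$ who choose from $B_t$, and $r_{it}$ is their
demand. The conditions say that agents can keep their endowments, that demand for an object rises as
its rivals disappear, and that traits are unrelated to budget sets.

\begin{example}\label{exa:main}
There are three objects, one type, and two traits. Each entry gives the percentage of agents with the
first and with the second trait.
\[
\begin{array}{c|ccc}
 & \text{receives }h_1 & \text{receives }h_2 & \text{receives }h_3\\\hline
\text{owns }h_1 & (9,9) & (3,3) & (3,3)\\
\text{owns }h_2 & (3,3) & (7,5) & (5,7)\\
\text{owns }h_3 & (3,3) & (7,5) & (10,12)
\end{array}
\]
This table has the following factorization, with $\ell_t$ in percent.
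\[
\begin{array}{c|c|ccc}
B_t & \ell_t & r_t(h_1,\cdot) & r_t(h_2,\cdot) & r_t(h_3,\cdot)\\\hline
\{h_1,h_2,h_3\} & (30,10,10) & (.3,.3) & (.1,.1) & (.1,.1)\\
\{h_2,h_3\} & (0,20,20) & (0,0) & (.3,.2) & (.2,.3)\\
\{h_3\} & (0,0,10) & (0,0) & (0,0) & (.5,.5)
\end{array}
\]
\end{example}

\begin{thm}\label{thm:rat}
A table is rationalizable if and only if it has a factorization. More precisely:
\begin{enumerate}
\item $\mu$ rationalizes $F$ if and only if $F$ has a factorization with
$r_{it}=\rho_i(\cdot\mid B_t)$ for all $i,t$.
\item Every factorization has this form for some $\mu$.
\end{enumerate}
\end{thm}
\begin{proof}
Appendix \ref{app:rat}.
\end{proof}

\begin{proof}[Proof sketch]
By Theorem \ref{thm:menus}, it is as if every widely used menu were faced by agents with every
ranking. Individual rationality then forces such a menu to contain the endowment. Two such menus must
be nested, or two of their holders would swap. For the converse, I run a serial dictatorship in which
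agents with larger budget sets choose first.
\end{proof}

The condition has content. For instance, it implies $\det\bar F_i\geq0$ for every type, by
\eqref{eq:det} below. So with two objects and one type, a majority of the owners of each object cannot
move to the other.

\section{Identification}

\subsection{Elimination}

Suppose the budget sets are $B_t=\{h_t,\dots,h_m\}$ for an ordering $h_1,\dots,h_m$ of the objects. I
call this the \textbf{scarcity order}. Owners of $h_1$ can have anything, so their allocations display
unconstrained demand. Anyone who receives $h_1$ must also have been unconstrained. Dividing the
mass who receive $h_1$ by the demand for it therefore counts the unconstrained agents in each cell.
These agents can be subtracted from the table, and the argument repeated.

Formally, \textbf{elimination} starts from $G^1=F$. At step $t=1,\dots,m$ it takes an object $h_t$ not
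yet used, and sets
\[
  r_{it}(h,s)=\frac{G^t_i(h_t,h,s)}{\sum_{h'}\bar G^t_i(h_t,h')},\qquad
  \ell_{it}(e)=\frac{\bar G^t_i(e,h_t)}{\bar r_{it}(h_t)},
\]
\[
  G^{t+1}_i(e,h,s)=G^t_i(e,h,s)-\ell_{it}(e)\,r_{it}(h,s).
\]
On the trade matrices, this is Gaussian elimination with diagonal pivots.

Traits tell us which object to take. All recipients of the scarcest object chose from the same set, so
within a type their traits are unrelated to their endowments. Recipients of any other object chose from
a mixture of sets, and the mixture varies with the endowment. Define
\[
  \Delta(G,h)=\sum_{i,e,e',s,s'}\big(G_i(e,h,s)\,G_i(e',h,s')-G_i(e,h,s')\,G_i(e',h,s)\big)^2.
\]
This vanishes exactly when each matrix $G_i(\cdot,h,\cdot)$ has rank at most one. The \textbf{pivot
rule} takes $h_t$ to be an unused object that minimizes $\Delta(G^t,h)$.

\begin{defn}
A factorization is \textbf{informative} if for every $t<T$ and $h\in B_{t+1}$ there is a type $i$ for
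which $r_{it}(h,\cdot)$ and $r_{i,t+1}(h,\cdot)$ are not proportional. The distribution $\mu$ is
informative if its demands $r_{it}=\rho_i(\cdot\mid\{h_t,\dots,h_m\})$ have this property for every
ordering of $H$.
\end{defn}

That is, those who switch to $h$ when a rival disappears have a different mix of traits from those who
chose $h$ already. These two groups correspond to disjoint nonempty sets of rankings. When $|S|\geq2$,
equality of their trait mixes is thus a nontrivial polynomial restriction on $\mu_i$. So the
informative $\mu$ form an open set of full Lebesgue measure.

The next theorem is the main result.

\begin{thm}\label{thm:id}
Let $F$ be a nonsingular, rationalizable table.
\begin{enumerate}
\item Every factorization has $T=m$ and equals the output of elimination in its scarcity order. In
particular, there is at most one factorization for each ordering of $H$.
\item If some factorization is informative, then it is the only factorization, and elimination with
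the pivot rule computes it. This is the case whenever $F$ is rationalized by an informative $\mu$.
\item In the case of part 2, the distributions that rationalize $F$ are exactly those whose demand on
each $B_t$ is $(r_{it})_{i\in A}$.
\end{enumerate}
\end{thm}
\begin{proof}
Appendix \ref{app:id}.
\end{proof}

\begin{example*}[Example \ref{exa:main} continued]
Only in the first column are the trait pairs proportional across rows, so $h_1$ is scarcest. The first
row gives $r_1$, with $\bar r_1(h_1)=0.6$. The first column gives $\ell_1=(18,6,6)/0.6=(30,10,10)$.
Subtracting leaves
\[
\begin{array}{c|cc}
 & \text{receives }h_2 & \text{receives }h_3\\\hline
\text{owns }h_2 & (6,4) & (4,6)\\
\text{owns }h_3 & (6,4) & (9,11)
\end{array}
\]
The rule now selects $h_2$, and the rest of the factorization follows. We learn that $60\%$ of agents
rank $h_1$ first, although only $30\%$ receive it. We also learn that owners of $h_2$ had, on average, a
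one in three chance of being able to obtain $h_1$.
\end{example*}

Without traits, the ambiguity in part 1 is real. Take two objects, one type, and
$\bar F=\frac18\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$. If $h_1$ is the scarce
object, three quarters of agents prefer it. If $h_2$ is, three quarters prefer $h_2$. Both accounts
are factorizations.

The procedure can also be run on the observed $F^n$, with no assumption that the market approaches a
limit. Write $\hat B_t$ and $\hat r_{it}$ for its output under the pivot rule.

\begin{thm}\label{thm:est}
Fix $\delta>0$ and a compact set $\mathcal U$ of informative full-support distributions. There is
$\kappa>0$ with the following property. Take any $\mu\in\mathcal U$, any market, any group
strategy-proof mechanism, and any $\varepsilon\in(0,1]$. With probability at least
$1-2\exp(-\kappa\varepsilon^2n)$: if $D\leq\kappa\varepsilon n$ and $\det\bar F^n_i\geq\delta$ for all
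$i$, then elimination is well defined and
\[
  \big|\hat r_{it}-\rho_i(\cdot\mid\hat B_t)\big|\leq\varepsilon\quad\text{for all }i,t.
\]
\end{thm}
\begin{proof}
Appendix \ref{app:id}.
\end{proof}

\subsection{Discussion and related results}

Nonsingularity can be checked in the data. By \eqref{eq:det}, it means that no two objects are equally
scarce, and that in each cell some agents are shut out of everything scarcer than their endowment.

The masses $\ell_{it}(e)$ describe the menus that the unknown mechanism actually offers. They also
yield a measure of welfare.

\begin{cor}\label{cor:menus}
Suppose $F$ has a unique factorization. Along any sequence of markets as in Definition \ref{def:rat}:
\begin{enumerate}
\item The expected share of agents who are in cell $(i,e)$ and have menu $B$ tends to $\ell_{it}(e)$ if
$B=B_t$, and to zero if $B$ is not a budget set.
\item The share of agents who receive their first choice tends in probability to
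$\sum_{i,t,e}\ell_{it}(e)\sum_{h\in B_t}\bar r_{i1}(h)$.
\end{enumerate}
\end{cor}
\begin{proof}
Appendix \ref{app:id}.
\end{proof}

Next, random preferences can be replaced by a random design. Regard the agents of the model as
positions, each carrying an endowment and a role in the mechanism.

\begin{cor}\label{cor:lottery}
Fix a population, and let $\mu_i$ be the empirical distribution of rankings and traits among its
members of type $i$. Suppose $\mu$ has full support. Assign members to the positions of their type
uniformly at random. Then Theorems \ref{thm:menus} and \ref{thm:est} hold with the factor $2$ replaced
by $2(n+1)^{|A||\Theta|}$.
\end{cor}
\begin{proof}
The lottery has the law of independent draws from $\mu$, conditional on each type's empirical
distribution being $\mu_i$. That event has probability at least $(n+1)^{-|A||\Theta|}$
\citep[Theorem 11.1.4]{CT06}. Divide the probability bounds by this number.
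\end{proof}

Finally, the data can test a hypothesis about the mechanism itself. In \textbf{top trading cycles}
(TTC) with a fixed priority order, the owners of each object form a queue in that order. The head of
each nonempty queue points to the nonempty queue whose object she likes best. The heads along one cycle
trade and leave, and the step repeats. This mechanism is group strategy-proof and always has $D=0$
\citep{ST26}. Call a factorization \textbf{balanced} if the agents who share a budget set trade among
themselves:
\begin{equation}\label{eq:bal}
  \sum_i\ell_{it}(h)=\sum_{i,e}\ell_{it}(e)\,\bar r_{it}(h)\quad\text{for all }t,h.
\end{equation}
This is a version of the trade balance equations of \citet{LL21}.

\begin{thm}\label{thm:ttc}
A table can be rationalized using TTC with fixed priority orders if and only if it has a balanced
factorization. For a nonsingular, rationalizable table with one type, this holds if and only if the
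trade matrix is symmetric.
\end{thm}
\begin{proof}
Appendix \ref{app:ttc}.
\end{proof}

The table in Example \ref{exa:main} passes this test. Now change $\ell_1$ to $(30,20,0)$ and $\ell_2$
to $(0,10,30)$, so that owners of $h_2$ get first claim on vacated copies of $h_1$. The new table is
rationalizable and reveals the same demand. Its trade matrix is not symmetric, so TTC with a priority
order did not produce it.

\section{Conclusion}

When endowments are unrelated to tastes within types, they act as an instrument for unobserved budget
sets. Group strategy-proofness makes the instrument valid in a single market. Swap-stability makes the
system triangular, and nonsingularity and an informative trait make its solution unique.

Two limits should be kept in mind. The constants deteriorate quickly with the number of objects, so
the finite-market bounds are meant for markets with few objects and many copies. Also, the mechanism
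built in Theorem \ref{thm:rat} may violate individual rationality for a vanishing share of agents.
Identification applies a fortiori to mechanisms that never violate it. But I do not know whether a
group strategy-proof mechanism that is efficient and individually rational at every profile can
generate a table with no balanced factorization.

\appendix

\section{Results for menus}\label{app:menus}

The first lemma is a quantitative form of the fact that random utility places no linear equality
restrictions on choice probabilities other than adding up. The inversion is in the tradition of
\citet{BM60} and \citet{Falmagne78}.

\begin{lem}\label{lem:mobius}
Let $J(B,h)$ be a vector for each $h\in B\subseteq H$, and let
$\Gamma(\succ)=\sum_{B\neq\emptyset}J(B,\fav_\succ(B))$. If $|\Gamma(\succ)-\Gamma(\succ')|\leq\omega$
for all rankings $\succ,\succ'$, then $|J(B,h)-J(B,h')|\leq2^{|B|-2}\omega$ for all $h,h'\in B$.
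\end{lem}
\begin{proof}
Fix $h\neq h'$. For $V\subseteq H\setminus\{h,h'\}$, put
$j(V)=J(V\cup\{h,h'\},h)-J(V\cup\{h,h'\},h')$. For $U\subseteq H\setminus\{h,h'\}$, take a ranking
$\succ_U$ that ends with $h$, then $h'$, then the objects in $U$. Obtain $\succ'_U$ by exchanging $h$
and $h'$. The two rankings choose differently from $B$ exactly when
$\{h,h'\}\subseteq B\subseteq U\cup\{h,h'\}$. Hence
\[
  \Gamma(\succ_U)-\Gamma(\succ'_U)=\sum_{V\subseteq U}j(V).
\]
M\"obius inversion gives
$j(V)=\sum_{U\subseteq V}(-1)^{|V\setminus U|}(\Gamma(\succ_U)-\Gamma(\succ'_U))$. This is a sum of
$2^{|V|}$ terms of norm at most $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:menus}]
\emph{Step 1: a test statistic.} Let $\Pi$ be the projection on the compact convex set $K$. The map
$R(y)=y-\Pi(y)$ is $1$-Lipschitz. Put $Y=R(N)$, so that $|Y|=\dist(N,K)$.

Let $Z_a$ be the unit vector at $(c_a,\theta_a,x_a)$, and let $X_a=Z_a-\nu_{c_a,M_a}$. As a difference
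of probability vectors, $X_a$ has norm at most $\sqrt2$. Since
$N-\sum_aX_a=\sum_a\nu_{c_a,M_a}$ lies in $K$, we have $|Y|\leq\sqrt2\,n$. The projection inequality
$\langle Y,\,N-\sum_aX_a-\Pi(N)\rangle\leq0$ gives
\begin{equation}\label{eq:proj}
  |Y|^2\leq\sum_a\langle Y,X_a\rangle.
\end{equation}

Fix $p\geq2$, let $g(y)=|y|^{p-2}y$, and define
\[
  Q=(\E|Y|^p)^{1/p},\qquad W=g(Y),\qquad W_a=g\big(R(N-Z_a)\big),\qquad b=p(Q+1)^{p-2}.
\]
The derivative of $g$ at $y$ has operator norm $(p-1)|y|^{p-2}$, and $|Y-R(N-Z_a)|\leq1$. So
$|W-W_a|\leq p(|Y|+1)^{p-2}$. The Jensen and Minkowski inequalities give $\E|W-W_a|\leq b$. Multiplying
\eqref{eq:proj} by $|Y|^{p-2}$ and taking expectations,
\begin{equation}\label{eq:moment}
  Q^p\leq\sum_a\E\langle W_a,X_a\rangle+\sqrt2\,nb.
\end{equation}

\emph{Step 2: one agent.} Fix $a$, with cell $c$ and type $i$. By nonbossiness, $N-Z_a$ is determined
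by $\theta_{-a}$ and $x_a$. So $W_a=w(\theta_{-a},x_a)$ for a function $w(\theta_{-a},h)$ defined for
$h\in M_a$. For $h\in B$, set
\[
  J(B,h)=\E\big[\mathbf 1\{M_a=B\}\,w(\theta_{-a},h)\big].
\]
The menu $M_a$ is a function of $\theta_{-a}$, and $x_a=\fav_{\theta_a}(M_a)$. Independence therefore
gives
\begin{align}
  \E[W_a\mid\theta_a=\theta]&=\sum_BJ(B,\fav_\theta(B)),\label{eq:cond}\\
  \E\langle W_a,X_a\rangle&=\sum_B\sum_\theta\mu_i(\theta)
  \big\langle J(B,\fav_\theta(B)),\ \mathbf 1_{(c,\theta,\fav_\theta(B))}-\nu_{c,B}\big\rangle,
  \label{eq:inner}
\end{align}
where $\mathbf 1_{(c,\theta,h)}$ is a unit vector.

Let $\xi_{a\theta}=\mathbf 1\{\theta_a=\theta\}-\mu_i(\theta)$ and
$\gamma_a=\max_\theta|\E[W\xi_{a\theta}]|$. We have
$\E[W\mid\theta_a=\theta]-\E W=\E[W\xi_{a\theta}]/\mu_i(\theta)$, and replacing $W$ by $W_a$ moves the
conditional mean by at most $b/\eta$. So for every $\theta$, \eqref{eq:cond} is within
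$(\gamma_a+b)/\eta$ of $\E W$. Lemma \ref{lem:mobius} applies with $\omega=2(\gamma_a+b)/\eta$.

For fixed $B$, the second argument of the inner product in \eqref{eq:inner} has mean zero under
$\mu_i$. We may therefore subtract $J(B,h_B)$ from the first argument, for any fixed $h_B\in B$. Using
$\sum_B2^{|B|}\leq3^m$,
\begin{equation}\label{eq:one}
  \E\langle W_a,X_a\rangle\leq\sqrt2\sum_B2^{|B|-2}\omega\leq\frac{3^m}{\eta}(\gamma_a+b).
\end{equation}

\emph{Step 3: summing over agents.} For each $a$, choose $\xi_a$ among the $\xi_{a\theta}$, and a
nonrandom unit vector $u_a$, such that $\gamma_a=\E\langle W,\xi_au_a\rangle$. Let $V=\sum_a\xi_au_a$.
The $\xi_a$ are independent, have mean zero, and each lies in an interval of length one. By Hoeffding's
inequality, each coordinate $j$ satisfies $\|V(j)\|_{L^p}^2\leq C_0^2\,p\sum_au_a(j)^2$ for an absolute
constant $C_0$. The triangle inequality in $L^{p/2}$ then gives
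$\big\||V|\big\|_{L^p}^2\leq\sum_j\|V(j)\|_{L^p}^2\leq C_0^2\,pn$. By H\"older's inequality,
\begin{equation}\label{eq:sum}
  \sum_a\gamma_a=\E\langle W,V\rangle\leq C_0\,Q^{p-1}\sqrt{pn}.
\end{equation}

\emph{Step 4: the tail bound.} Combining \eqref{eq:moment}, \eqref{eq:one}, and \eqref{eq:sum},
\[
  Q^p\leq C_1\big(Q^{p-1}\sqrt{pn}+pn(Q+1)^{p-2}\big),
\]
where $C_1$ depends only on $m$ and a lower bound on $\eta$. If $Q\geq p$, then
$(Q+1)^{p-2}\leq3Q^{p-2}$, so $Q^2\leq C_1(Q\sqrt{pn}+3pn)$. If $Q<p$, then $Q^2\leq\sqrt2\,pn$ because
$Q\leq\sqrt2\,n$. In both cases $Q\leq C_2\sqrt{pn}$, with $C_2$ depending only on $C_1$.

Take $p=\varepsilon^2n/(4C_2^2)$. If $p\geq2$, Markov's inequality gives
$\Pr(|Y|>\varepsilon n)\leq2^{-p}$. If $p<2$, then $2\cdot2^{-p/2}>1$. So the probability is always at
most $2\cdot2^{-p/2}$.
\end{proof}

The next lemma adds stability. It holds for every realization.

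\begin{lem}\label{lem:nested}
There are weights $L(c,B)\geq0$, with total at most $n$, such that:
\begin{enumerate}
\item $L((i,e),B)=0$ unless $e\in B$.
\item The sets $B$ that have positive weight in some cell are nested.
\item $|N-\sum_{c,B}L(c,B)\nu_{c,B}|\leq C\,(\dist(N,K)+D)$, where $C=1+|A|m2^m/\eta$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $d=\dist(N,K)$, and write $\Pi(N)=\sum L'(c,B)\nu_{c,B}$ as in the definition of $K$. Call $(c,B)$
heavy if $L'(c,B)>(d+D)/\eta$. Let $L$ equal $L'$ on heavy pairs and zero elsewhere. There are at most
$|A|m2^m$ pairs and $|\nu_{c,B}|\leq1$, which gives part 3.

Remove $D$ agents so that the rest are swap-stable. If $(c,B)$ is heavy, then for every $\theta$,
\[
  N(c,\theta,\fav_\theta(B))\geq\eta L'(c,B)-d>D.
\]
So some remaining agent has cell $c$, draw $\theta$, and object $\fav_\theta(B)$. Taking $\theta$ to
rank the endowment first proves part 1.

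Suppose $(c,B)$ and $(c',B')$ are heavy, with $h\in B\setminus B'$ and $h'\in B'\setminus B$. Then one
remaining agent ranks $h'$ first and $h$ second and receives $h$. Another ranks $h$ first and $h'$
second and receives $h'$. They would swap, a contradiction. This proves part 2.
\end{proof}

Summing part 3 over rankings and dividing by $n$ shows that $F^n$ is within
$C\sqrt{m!}\,(\dist(N,K)+D)/n$ of the array
\begin{equation}\label{eq:approx}
  \sum_B\frac{L((i,e),B)}{n}\,\rho_i(h,s\mid B).
\end{equation}

\section{Proof of Theorem \ref{thm:rat}}\label{app:rat}

Given a fixed order of the agents, call a realization \textbf{typical} if the following holds for every
interval $I$ of the order, every cell $c=(i,e)$, and every $\theta$:
\[
  \big|\#\{a\in I:c_a=c,\ \theta_a=\theta\}-\mu_i(\theta)\,\#\{a\in I:c_a=c\}\big|\leq n^{2/3}.
\]
By Hoeffding's inequality and a union bound over $O(n^2)$ cases, the realization is typical with
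probability tending to one.

\begin{proof}[Proof of part 1]
(``Only if'') Let $\mu$ rationalize $F$. By Theorem \ref{thm:menus}, we can choose realizations along
which $F^n\to F$ and $(\dist(N,K)+D)/n\to0$. Pass to a subsequence on which the weights $L/n$ of Lemma
\ref{lem:nested} converge. The limit weights satisfy parts 1 and 2 of that lemma. List the sets with
positive limit weight as $B_1\supsetneq\dots\supsetneq B_T$. Then \eqref{eq:approx} yields
\eqref{eq:fact} and (F1), with $r_{it}=\rho_i(\cdot\mid B_t)$. Every object has a positive mass of
owners, so $B_1=H$.

Condition (F3) holds because each sum is the probability of trait $s$ under $\mu_i$. For (F2), full
support gives $r_{i1}>0$. Let $h\in B_{t+1}$. Any ranking that chooses $h$ from $B_t$ also chooses it
from $B_{t+1}$. A ranking that puts an object of $B_t\setminus B_{t+1}$ first and $h$ second chooses
$h$ from $B_{t+1}$ but not from $B_t$. By full support, $r_{it}(h,s)<r_{i,t+1}(h,s)$.

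(``If'') Build a market with classes $t=1,\dots,T$. Class $t$ has $n\ell_{it}(e)+O(1)$ agents in cell
$(i,e)$, and none if $\ell_{it}(e)=0$. Order the agents by class, and within a class by type. In this
order, let each agent take her favorite object among those still in stock. This serial dictatorship is
feasible and group strategy-proof.

Say that an agent $a$ in class $t$ \emph{plans} the object $\fav_{\theta_a}(B_t)$. Fix a typical
realization and write $z=n^{2/3}$. The table of planned objects is $F+O(z/n)$. Since the two marginals
of $F$ agree, the initial stock of each object is within $O(z)$ of the number of agents who plan it.
Also, for each $h$, any $k$ consecutive agents include at least $\eta k-O(z)$ who rank $h$ first.

I show by induction on $t$ that all but $O(z)$ agents of class $t$ receive what they plan. Suppose this
holds for the earlier classes. When class $t$ begins, the stock of each object is then within $O(z)$ of
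the number of remaining agents who plan it. For $h\notin B_t$ this stock is $O(z)$. Agents who rank $h$
first take it while it lasts, so it is gone after $O(z)$ more turns. From then on, agents in class $t$
choose as planned for as long as all of $B_t$ is in stock.

Consider the first turn in class $t$, if any, at which some $h\in B_t$ is out of stock. Only $O(z)$
earlier agents have departed from their plans, so only $O(z)$ remaining agents plan $h$. Every agent in
class $t$ who ranks $h$ first plans it. Hence only $O(z)$ agents of class $t$ remain. This completes
the induction.

It follows that $F^n=F+O(z/n)$. The agents who receive what they plan are swap-stable. Each could have
chosen her endowment, by (F1). Of any two, the one with the weakly larger budget set could have chosen
the other's object. So $D=O(z)$.
\end{proof}

\begin{proof}[Proof of part 2]
Fix a type and drop the index $i$. Let $u_t$ be the uniform distribution on $B_t\times S$, which is the
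demand on $B_t$ of the uniform distribution on $\Theta$. For small $\varepsilon>0$, the distributions
$r'_t=(r_t-\varepsilon u_t)/(1-\varepsilon)$ still satisfy (F2) and (F3).

Draw $(y_1,s)$ from $r'_1$. If $y_t\in B_{t+1}$, let $y_{t+1}=y_t$. Otherwise draw $y_{t+1}=h\in
B_{t+1}$ with probability proportional to $r'_{t+1}(h,s)-r'_t(h,s)$. By (F3), these increments sum to
$\sum_{h\notin B_{t+1}}r'_t(h,s)$. By induction, $(y_t,s)$ has law $r'_t$ for every $t$.

Rank the distinct objects among $y_1,\dots,y_T$ in order of appearance, and put all other objects below
them. An object ranked above $y_t$ was abandoned because it left the budget set, so it is not in $B_t$.
Thus $y_t$ is the best object in $B_t$. The resulting distribution $\mu'$ on $\Theta$ has demand $r'_t$
on $B_t$. Mixing $\mu'$ with the uniform distribution, with weights $1-\varepsilon$ and $\varepsilon$,
gives full support and demand $r_t$.
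\end{proof}

\section{Proof of Theorem \ref{thm:id} and related results}\label{app:id}

\begin{proof}[Proof of Theorem \ref{thm:id}]
(Part 1) Take any factorization. By \eqref{eq:fact}, $\bar F_i$ has rank at most $T\leq m$. So $T=m$,
and $B_t=\{h_t,\dots,h_m\}$ for some ordering. In this ordering, $\bar F_i$ is the product of the lower
triangular matrix $(\ell_{it}(h_k))_{k,t}$ and the upper triangular matrix $(\bar r_{it}(h_k))_{t,k}$.
Hence
\begin{equation}\label{eq:det}
  \det\bar F_i=\prod_{t=1}^m\ell_{it}(h_t)\,\bar r_{it}(h_t),
\end{equation}
and every $\ell_{it}(h_t)$ is positive.

Suppose that $G^t_i(e,h,s)=\sum_{u\geq t}\ell_{iu}(e)r_{iu}(h,s)$, as is true for $t=1$. Since
$h_t\notin B_u$ for $u>t$,
\begin{equation}\label{eq:rowcol}
  G^t_i(h_t,h,s)=\ell_{it}(h_t)\,r_{it}(h,s),\qquad G^t_i(e,h_t,s)=\ell_{it}(e)\,r_{it}(h_t,s).
\end{equation}
So step $t$ has positive denominators and returns $r_{it}$ and $\ell_{it}$. The supposition then holds
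for $t+1$.

(Part 2) By \eqref{eq:rowcol}, $\Delta(G^t,h_t)=0$ in any factorization. Now let the factorization be
informative, and take $h\in B_{t+1}$. Rows $h_t$ and $h_{t+1}$ of the matrix $G^t_i(\cdot,h,\cdot)$ are
\[
  \ell_{it}(h_t)\,r_{it}(h,\cdot)\quad\text{and}\quad
  \ell_{it}(h_{t+1})\,r_{it}(h,\cdot)+\ell_{i,t+1}(h_{t+1})\,r_{i,t+1}(h,\cdot).
\]
The coefficients $\ell_{it}(h_t)$ and $\ell_{i,t+1}(h_{t+1})$ are positive. So the rows are linearly
independent for some $i$, and $\Delta(G^t,h)>0$. Thus $h_t$ is the only unused object with
$\Delta=0$, and the pivot rule selects it.

Take any other factorization, informative or not. Suppose its scarcity order begins with
$h_1,\dots,h_{t-1}$. By part 1 it has the same $G^t$. Its next object is unused and has $\Delta=0$, so
it is $h_t$. The two orders therefore agree, and by part 1 so do the factorizations. Finally, if an
informative $\mu$ rationalizes $F$, Theorem \ref{thm:rat} and part 1 supply an informative
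factorization.

(Part 3) This follows from uniqueness and part 1 of Theorem \ref{thm:rat}.
\end{proof}

The calculations in parts 1 and 2 do not use the total mass or the marginals of $F$. They apply to any
array of the form \eqref{eq:approx} whose weights satisfy parts 1 and 2 of Lemma \ref{lem:nested} and
whose trade matrices are nonsingular.

\begin{proof}[Proof of Theorem \ref{thm:est}]
Let $\mathcal Z$ be the set of arrays $\sum_t\ell_{it}(e)\rho_i(h,s\mid B_t)$ such that
$\mu\in\mathcal U$, $B_t=\{h_t,\dots,h_m\}$ for some ordering, $\ell_{it}\geq0$ vanishes outside $B_t$,
the total mass is at most one, and every trade matrix has determinant at least $\delta/2$. This set is
compact.

At each point of $\mathcal Z$, the preceding proof shows that all denominators are positive, that the
pivot rule has a unique minimizer at each step, and that the output is $\rho_i(\cdot\mid B_t)$. By
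continuity, on a neighborhood of that point the procedure selects the same ordering and is a smooth
function of its input. By compactness there are $z_0>0$ and $\Lambda$ with the following property. An
input at distance $z\leq z_0$ from a point of $\mathcal Z$ yields the same ordering as that point, and
demands within $\Lambda z$ of its demands.

On $\mathcal U$, $\eta$ is bounded away from zero. Suppose $\dist(N,K)$ and $D$ are both at most
$\beta\varepsilon n$. Then $F^n$ is within $C'\beta\varepsilon$ of the array \eqref{eq:approx}, for a
constant $C'$. Choose $\beta>0$ so small that $C'\beta\leq z_0$, that $\Lambda C'\beta\leq1$, and that
arrays of mass at most one within $C'\beta$ of each other have determinants within $\delta/2$.

If every $\det\bar F^n_i\geq\delta$, then \eqref{eq:approx} has determinants at least $\delta/2$. It
therefore uses $m$ nested sets and belongs to $\mathcal Z$, and the conclusion follows. By Theorem
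\ref{thm:menus}, $\dist(N,K)\leq\beta\varepsilon n$ with probability at least
$1-2\exp(-\kappa_1\beta^2\varepsilon^2n)$, with $\kappa_1$ uniform over $\mathcal U$. Take
$\kappa=\min\{\beta,\kappa_1\beta^2\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:menus}]
Consider realizations along which $F^n\to F$ and $(\dist(N,K)+D)/n\to0$. The proof of Theorem
\ref{thm:rat} shows that every limit point of $L/n$ gives a factorization of $F$. By uniqueness, $L/n$
converges to its masses. Theorem \ref{thm:menus} and Lemma \ref{lem:nested} then give
\[
  N/n\to\sum_{i,e,t}\ell_{it}(e)\,\nu_{(i,e),B_t}
\]
in probability, and hence in mean. Part 2 follows, because an agent who chooses from $B_t$ gets her
first choice exactly when it lies in $B_t$.

For part 1, independence of $M_a$ and $\theta_a$ gives $\E N=\sum_a\sum_B\Pr(M_a=B)\,\nu_{c_a,B}$. So
it suffices to show that the $\nu_{c,B}$ are linearly independent. Take a combination
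$\sum\lambda(c,B)\nu_{c,B}$, a cell $c=(i,e)$, a set $U\subseteq H$, and a $\theta$ that ranks $U$ below
its complement. The entries at $(c,\theta,h)$ with $h\in U$ sum to
$\mu_i(\theta)\sum_{B\subseteq U}\lambda(c,B)$. These sums determine $\lambda$ by M\"obius inversion.
\end{proof}

\section{Proof of Theorem \ref{thm:ttc}}\label{app:ttc}

Divide a run of TTC into phases, during each of which the set of nonempty queues is constant. Call
these sets $H=P_1\supsetneq\dots\supsetneq P_U$. An agent who leaves in phase $u$ receives her favorite
object in $P_u$. Let $n\ell^n_{iu}(e)$ be the number of such agents in cell $(i,e)$. They are exactly
the members of that cell in some interval of the priority order. So in a realization that is typical
for this order,
\begin{equation}\label{eq:phase}
  F^n_i(e,h,s)=\sum_u\ell^n_{iu}(e)\,\rho_i(h,s\mid P_u)+O(n^{-1/3}).
\end{equation}
Each cycle gives up the objects it receives. So each phase satisfies \eqref{eq:bal}, with demand
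$\rho_i(\cdot\mid P_u)$, up to $O(n^{-1/3})$.

\begin{proof}[Proof of Theorem \ref{thm:ttc}]
(``Only if'') Choose typical realizations with $F^n\to F$. Pass to a subsequence on which the sets
$P_u$ are constant and the $\ell^n_{iu}$ converge, and drop the phases with zero limit mass. By
\eqref{eq:phase}, the limit is a balanced factorization. Conditions (F1)--(F3) are checked as in
Appendix \ref{app:rat}.

(``If'') Take a balanced factorization and a $\mu$ with these demands, using Theorem \ref{thm:rat}.
Build the market and the order as in Appendix \ref{app:rat}, and use that order as the priority order.
After scaling by $n$, the queue for $e$ converges to an interval $[0,q(e)]$, in which position $y$ has
a piecewise constant type $i(e,y)$.

Let $w\leq w'\leq q$ be vectors of positions, with $w(e)=q(e)$ for $e\notin B$. Call $w'$ a
\emph{$B$-step} from $w$ if $w'(h)=q(h)$ for some $h\in B$, and
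\[
  w'(h)-w(h)=\sum_{e\in B}\int_{w(e)}^{w'(e)}\bar\rho_{i(e,y)}(h\mid B)\,dy\quad\text{for all }h\in B.
\]

There is at most one $B$-step from $w$. To see this, let $w'$ and $w''$ be two, and let
$V=\{e:w'(e)>w''(e)\}\subseteq B$. Since $w''$ reaches $q$ somewhere in $B$, we have $V\neq B$. If $V$
were nonempty, subtracting the two systems and summing over $h\in V$ would give
\[
  \sum_{h\in V}\big(w'(h)-w''(h)\big)
  \leq\sum_{e\in V}\int_{w''(e)}^{w'(e)}\sum_{h\in V}\bar\rho_{i(e,y)}(h\mid B)\,dy
  <\sum_{e\in V}\big(w'(e)-w''(e)\big).
\]
The last inequality uses full support. This is a contradiction, so $w'\leq w''$. By symmetry $w'=w''$.

Put $w_t=\sum_{k\leq t}\sum_i\ell_{ik}$, with $w_0=0$, and let $B_{T+1}=\emptyset$. By (F1) and
\eqref{eq:bal}, $w_t$ is a $B_t$-step from $w_{t-1}$. By (F1), (F2), and \eqref{eq:bal},
$\sum_i\ell_{it}(h)>0$ for each $h\in B_t$. Hence $\{e:w_{t-1}(e)<q(e)\}=B_t$ for $t\leq T+1$.

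Now take any sequence of typical realizations, and any subsequence on which the $P_u$ are constant and
the scaled queue positions at the ends of the phases converge. Call the limits $0=v_0,v_1,\dots,v_U=q$.
Each $v_u$ is a $P_u$-step from $v_{u-1}$. Suppose $v_{u-1}=w_{t-1}$. Queues outside $P_u$ are empty,
so $P_u\supseteq B_t$. If the inclusion is strict, then $w_{t-1}$ is a $P_u$-step from itself. So
$v_u=w_{t-1}$, and the phase has zero mass. If $P_u=B_t$, then $v_u=w_t$.

By induction, the phases with positive mass are exactly the classes $1,\dots,T$, with sets
$B_1,\dots,B_T$. By \eqref{eq:phase}, $F^n\to F$ along the subsequence. Every subsequence has a further
subsequence of this kind, and realizations are typical with probability tending to one. So $F^n\to F$
in probability.

(One type) Here \eqref{eq:bal} says that $\ell_t$ is proportional to $\bar r_t$. This makes every term
of $\bar F$ symmetric. Conversely, let $\bar F$ be symmetric and nonsingular, and take any
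factorization. If $\bar G^t$ is symmetric, \eqref{eq:rowcol} shows that $\ell_t$ is proportional to
$\bar r_t$, and then $\bar G^{t+1}$ is symmetric too. By induction, the factorization is balanced.
\end{proof}

\end{document}
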